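# Neural Path Features Start to Move at Cube-Root Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bias-free fully connected ReLU networks of width $w$ and growing depth $d$, with Gaussian initialisation in the neural tangent parameterisation. They are trained on a fixed finite dataset by gradient descent (GD), with squared loss and a stable step-size of order $1/d$. Finite-width effects are usually measured by $d/w$. We show that the motion of the *neural path features* (NPFs), which record the active paths of each input, is governed by $d^3/w$.

When $d^3/w\to\gamma\in(0,\infty)$, we find the exact limit of the first GD step, as a system of differential equations in the depth variable. A constant fraction of the active paths is replaced. With probability bounded away from zero, the neural tangent kernel (NTK) prediction is wrong by a constant, although the same network with frozen gates still follows it.

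Conversely, if $w\ge d^{7/2+\delta}$, then the NPFs barely move and the NTK prediction holds for $\log^2w$ steps, by which time the training error is polynomially small. If a vanishing Gaussian noise is added to the first layer when gradients after the first are computed, then $w\ge d^{3+\delta}$ suffices, and the exponent $3$ is optimal.

## 1 Introduction

Let $\hat y_\Theta(x)$ be the output of a network with weights $\Theta$. Its tangent feature is $\psi_{x,\Theta}=\nabla_\Theta\hat y_\Theta(x)$, and the NTK matrix $K$ is the Gram matrix of these features at initialisation. At fixed depth and large width, GD behaves like linear regression with $K$ [Jacot et al., 2018].

Lakshminarayanan and Singh [2020a,b] write the output of a ReLU network as the inner product of an NPF, which holds the gates, with a vector of path values. Their experiments indicate that the change of the NPFs during training is what separates finite networks from their NTK. Their kernel theorem concerns frozen gates, and leaves two questions open.

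**Research Gap I (When Do NPFs Move?):** Hanin and Nica [2020] find that the fluctuations of the NTK, and its update to first order in the step-size, are governed by $d/w$. Such a calculation does not see gates switch. Roberts et al. [2022] point out that their expansion of training in $d/w$ fails for ReLU, and report an empirical NTK update of order $d/\sqrt w$. The convergence proofs of Allen-Zhu et al. [2019] and Zou and Gu [2019] do control switching, but ask for widths of order $d^{12}$. What is the correct scale?

**Research Gap II (What Replaces the NTK?):** Once the NPFs move, can their effect on the output be computed and separated from the effect of the path values?

The path-view suggests the answer. To change the output by a constant, GD turns the hidden representations through an angle of order $\sqrt{d/w}$. About this fraction of the gates switches in each layer. A path passes through $d$ gates, so the fraction of active paths that is lost should be of order $\sqrt{d^3/w}$. Thus the NPF can change substantially while every single layer looks frozen.

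Theorem 4.1 makes this exact for the first step, and Theorem 3.1 treats training below the threshold. Proposition 5.1 shows that the effect disappears when the gates are frozen. All proofs are in the appendices.

## 2 Standard Regime: Measuring NPF Motion Via Paths

**Notation:** The network has $d$ hidden layers of width $w$. Put $\varepsilon=w^{-1/2}$. For vectors in $\mathbb R^w$, we use $\langle u,v\rangle=u^\top v/w$ and its norm $\|\cdot\|$, and products are taken entrywise. The Euclidean norm is $|\cdot|$. The symbol $\tilde O$ hides powers of $\log w$.

### 2.1 Network and Gradient Dynamics

Let $\chi(q)=\sqrt2\max(q,0)$ and $g(q)=\sqrt2\,\mathbb 1_{\{q>0\}}$. The network is

$$q_1=\Theta(1)x,\quad z_l=\chi(q_l),\quad q_{l+1}=\varepsilon\Theta(l+1)z_l,\quad \hat y_\Theta(x)=\varepsilon\Theta(d+1)^\top z_d .$$

The inputs $x_1,\dots,x_n$ have labels $y_s$, and $x_{n+1},\dots,x_m$ are test inputs. With errors $e_t(s)=\hat y_t(x_s)-y_s$, GD is

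$$\Theta_{t+1}=\Theta_t-\frac\eta d\sum_{s\le n}e_t(s)\psi_{x_s,\Theta_t}.\tag{1}$$

The *NTK prediction* $\hat y^{\rm lin}_t$ is obtained by running (1) on the linearisation of the network at $\Theta_0$.

**Assumption 1.** *(i) The inputs are fixed distinct unit vectors, and the labels are fixed. (ii) The entries of $\Theta_0$ are independent $N(0,1)$. (iii) $\eta\in(0,8/(n+3))$ is fixed. (iv) Both $w$ and $d$ tend to infinity.*

**Remark on Assumption 1:** At the depths we consider, $K/d\to K^*=\frac34I+\frac14\mathbf 1\mathbf 1^\top$ (Lemma A.3; see Huang et al. [2020] for infinite width). So (iii) is exactly the stable range for the limiting linear dynamics.

### 2.2 Overlap of Neural Path Features

The NPF $\phi_{x,t}$ has one coordinate for each path. This coordinate equals the input at the start of the path if all gates on the path are on, and is zero otherwise. Let $g_l^t=g(q_l)$ at time $t$. Counting paths layer by layer gives

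$$\mathcal O_t(x)\stackrel{def}{=}\frac{\phi_{x,t}^\top\phi_{x,0}}{|\phi_{x,t}|\,|\phi_{x,0}|}=\prod_{l=1}^d\frac{\langle g^t_l,g^0_l\rangle}{\|g^t_l\|\,\|g^0_l\|}.\tag{2}$$

## 3 Large-Width Regime: Comparison with Prior Results

*Dithered GD* with noise level $\sigma$ is (1) with one change. For $t\ge1$, each gradient $\psi_{x_s,\Theta_t}$ is computed after adding a fresh $N(0,\sigma^2I)$ vector to $q_1$. Errors, outputs and NPFs are evaluated without noise.

**Theorem 3.1.** *Let Assumption 1 hold and fix $\kappa>0$. Consider either*

*(i) GD with $d\le w^{2/7-\kappa}$, or*

*(ii) dithered GD with $d\le w^{1/3-\kappa}$ and $\sigma=w^{-\kappa}/d$.*

*There is $c>0$ such that, with probability tending to one, for all $t\le\log^2w$ and $s\le m$,*

$$\mathcal O_t(x_s)\ge1-w^{-c},\qquad|\hat y_t(x_s)-\hat y_t^{\rm lin}(x_s)|\le w^{-c}.$$

*In particular, $|e_t|=O(w^{-c})$ after $O(\log w)$ steps.*

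**Remark on Theorem 3.1:** The depth exponents $7/2$ and $3$ compare with $12$ in the convergence results cited above. Those results also track $n$ and reach arbitrary accuracy, which we do not. They control every weight perturbation in a ball, whereas we follow only the perturbations that GD produces.

## 4 Critical Regime

Fix an input $x_o$, $o\le m$, at which the network is observed. Let $\tau\in(0,1]$ denote relative depth, and put

$$C(\tau)=(1-\tau^3)I+\tau^3\mathbf 1\mathbf 1^\top,\qquad\vartheta_o^0=0,\qquad\vartheta_s^0(\tau)=3\pi/\tau\quad(s\ne o).$$

Given $\gamma\ge0$ and $a\in\mathbb R^m$, consider

$$R_s'=a_s-\frac{\vartheta_sR_s}{\pi},\qquad(\vartheta_s^2)'=-\frac{2}{3\pi}\vartheta_s^3+2\gamma\,R^\top C(\tau)R,\qquad s\le m.\tag{3}$$

We require $\vartheta_s\ge0$, with $R_s\to0$ and $\vartheta_s-\vartheta_s^0\to0$ as $\tau\downarrow0$.

**Theorem 4.1 (Main Result).** *System (3) has a unique solution, which depends continuously on $a$. Let Assumption 1 hold, with $d\ge w^{1/4}$ and $d^3/w\to\gamma\in[0,\infty)$. Set $a_s=-\eta e_0(s)$ for $s\le n$ and $a_s=0$ otherwise. Then, in probability,*

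$$\hat y_1(x_o)-\hat y_0(x_o)-\sum_sR_s(1)\to0,\qquad\mathcal O_1(x_o)-\exp\Big(-\frac1\pi\int_0^1\vartheta_o\Big)\to0.$$

**Remark on Theorem 4.1:** The quantity $\vartheta_s/d$ is the angle between the new representation of $x_o$ and the old representation of $x_s$. Solving the first equation gives

$$R_s(1)=a_sk_s,\qquad k_s=\int_0^1\exp\Big(-\frac1\pi\int_\tau^1\vartheta_s\Big)d\tau .\tag{4}$$

The integrand is the overlap, above depth $\tau$, between the old active sub-network of $x_s$ and the new one of $x_o$. So the NTK is replaced by a path kernel between two times, which depends on the labels. At $\gamma=0$ we recover $k_s=K^*(o,s)$.

The growth of feature updates with depth, which gives the last term of (3), was studied by Jelassi et al. [2023] and Chizat and Netrapalli [2024]. System (3) couples this growth to the loss of paths that it causes.

### 4.1 Optimisation with Moving NPFs: Role of Depth

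**Corollary 4.2.** *Suppose $\gamma>0$.*

*(i) If $a\neq0$, then $0<k_s<K^*(o,s)$ for every $s$.*

*(ii) In the setting of Theorem 4.1, $\mathcal O_1(x_o)$ converges in law to a variable lying almost surely in $(0,1)$. Moreover, $\hat y_1(x_o)-\hat y^{\rm lin}_1(x_o)$ does not tend to zero in probability.*

*(iii) For a single example $(m=n=1)$, as $\gamma a^2\to\infty$,*

$$k_1\sim\Big(\frac{\pi^2}{3\gamma a^2}\Big)^{1/5},\qquad\frac1\pi\int_0^1\vartheta_1\sim\frac1{k_1}.$$

The first step of dithered GD has no noise, so (ii) shows that the exponent $1/3$ in Theorem 3.1(ii) cannot be raised. Part (iii) shows how depth hurts optimisation. For large $\gamma$, the step achieves only a fraction of order $\gamma^{-1/5}$ of the change predicted by the NTK.

## 5 Fixed NPF Regime vs Standard Regime

The *fixed NPF network* starts from the same $\Theta_0$, but uses $z_l=g_l^0q_l$ throughout training. This is the dependent initialisation of Lakshminarayanan and Singh [2020a].

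**Proposition 5.1.** *Under Assumption 1 and $d\le w^{1/2-\kappa}$, the conclusions of Theorem 3.1 hold for GD on the fixed NPF network.*

| Depth | Standard regime | Fixed NPF regime |
|---|---|---|
| $d\le w^{2/7-\kappa}$ | Follows the NTK | Follows the NTK |
| $d\le w^{1/3-\kappa}$ | Follows the NTK, with dither after the first step | Follows the NTK |
| $d^3/w\to\gamma\in(0,\infty)$ | NPFs move, and the first step follows (3) | Follows the NTK |

Table 1: The regimes under Assumption 1. "Follows the NTK" refers to the first $\log^2w$ steps.

**Observations:**

• For $d=O(w^{1/3})$, the first step follows the NTK if and only if $d^3/w\to0$. The failure is caused by the gates.

• The exact critical limit is proved for the first step only. For later steps of undithered GD, depths between $w^{2/7}$ and $w^{1/3}$ remain open.

• We make no claim about gradient flow, growing datasets, or whether the new NPFs generalise better.

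## A Gaussian Tools and Initialisation

Constants may depend on the data, $\eta$, $\kappa$ and $\gamma$. We use $\tilde O(d^2)$ concentration estimates, each failing with probability at most $w^{-10}$, and work on the event that all of them hold. The *density* of a set of neurons is its size divided by $w$.

Define the backward pass by

$$h_d=\Theta(d+1),\qquad b_l=g_lh_l,\qquad h_l=\varepsilon\Theta(l+1)^\top b_{l+1}.$$

A superscript $s$ refers to input $x_s$ at time zero. With the convention $\langle z_0,z_0'\rangle=x^\top x'$,

$$K(s,s')=\sum_{l=1}^d\langle b_l^s,b_l^{s'}\rangle\langle z_{l-1}^s,z_{l-1}^{s'}\rangle+\langle z_d^s,z_d^{s'}\rangle.\tag{5}$$

Adding $(a/d)\psi$ to $\Theta$ adds $(\varepsilon a/d)z_d$ to $h_d$, and adds to layer $l$ the map

$$z\mapsto(\varepsilon a/d)\langle z_{l-1},z\rangle b_l.\tag{6}$$

### A.1 Conditioning

We use the conditioning method of Bolthausen [2014] and Bayati and Montanari [2011], in an orthonormal form similar to Lu [2021].

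Execute the passes one at a time: first all forward passes at time zero, then all backward passes at time zero, then the later ones. By (6), each pass uses the initial matrix $W=W_l=\varepsilon\Theta_0(l)$, $2\le l\le d$, through one query $Wu$ or $W^\top v$. There are $\tilde O(1)$ queries.

Orthonormalise the forward queries as $f_j$ and the backward queries as $v_k$. If a query is linearly dependent on earlier ones, add an arbitrary new direction.

**Lemma A.1.** *There are standard Gaussian vectors $\xi_j,\zeta_k$, each independent of everything preceding its query, with the following property. Write*

$$\Xi u=\sum_j\langle f_j,u\rangle\xi_j,\quad Zv=\sum_k\langle v_k,v\rangle\zeta_k,\quad\zeta^*u=(\langle\zeta_k,u\rangle)_k,\quad\xi^*v=(\langle\xi_j,v\rangle)_j .$$

*For $u$ and $v$ in the spans queried so far,*

$$\|Wu-\Xi u\|\le|\zeta^*u|+\tilde O(\varepsilon\|u\|),\qquad\|W^\top v-Zv\|\le|\xi^*v|+\tilde O(\varepsilon\|v\|).$$

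*Only Gaussian vectors already revealed are needed on the right. Also, $Wu-\Xi u$ lies in the span of the earlier backward directions.*

*Proof.* Given earlier answers, the block of $W$ between the unexplored subspaces is still Gaussian. Completing its action by independent Gaussians on the explored subspace gives

$$Wf_j=\xi_j+\sum_{k\text{ before }j}\big(\langle\zeta_k,f_j\rangle-\langle v_k,\xi_j\rangle\big)v_k,$$

and symmetrically for $W^\top v_k$. If $u=\sum c_jf_j$, the coefficient of $v_k$ in $Wu-\Xi u$ is

$$\langle\zeta_k,u\rangle-\sum_{j\text{ before }k}c_j\langle\zeta_k,f_j\rangle-\sum_{j\text{ after }k}c_j\langle v_k,\xi_j\rangle .$$

Each inner product in these two sums is conditionally $N(0,\varepsilon^2)$. ∎

Assign to layer $l$ the vectors $\xi$ of $W_l$ and the vectors $\zeta$ of $W_{l+1}$. In layer $1$, the $\xi$'s are the columns of $\Theta_0(1)$ and the standardised dither vectors. In layer $d$, the only $\zeta$ is $\Theta_0(d+1)$. Thus the neurons of a layer carry independent standard Gaussian vectors $\omega(i)=(\xi(i),\zeta(i))$ of dimension $\tilde O(1)$.

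**Lemma A.2.** *All coordinates of all $\omega(i)$ are at most $\frac12\log w$ in absolute value. Moreover,*

$$\frac1w\sum_i(\mathbb 1_S\ell\ell')(\omega(i))=\mathbb E[\mathbb 1_S\ell\ell']+\tilde O\big(\varepsilon\sqrt{\mathbb P(S)}+\varepsilon^2\big).$$

*This holds simultaneously for all Boolean combinations $S$ of at most four affine half-spaces, and all $\ell,\ell'$ that are unit linear forms or the constant $1$.*

*Proof.* The first claim is a Gaussian tail bound. For the second, expand $\ell,\ell'$ in coordinates. The sets $S\cap\{\pm\omega_a\omega_b>t\}$ have VC dimension $\tilde O(1)$, also when a factor is replaced by $1$. For such a class, the relative deviation inequality [Boucheron et al., 2005, Theorem 5.1] gives $|\mathbb P_w(A)-\mathbb P(A)|=\tilde O(\varepsilon\sqrt{\mathbb P(A)}+\varepsilon^2)$ uniformly, where $\mathbb P_w$ is the empirical measure. Integrate over $0\le t\le\log^2w$. The remaining tail is negligible. ∎

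Uniformity lets the coefficients of the forms depend on all the randomness. We apply the lemma to differences of activations through

$$\chi(q+p)-\chi(q)=\int_0^1g(q+\lambda p)\,p\,d\lambda.\tag{7}$$

Two symmetries evaluate most expectations. An expression odd in $\zeta$ has mean zero. For linear forms with $\ell\ne0$, we have $\mathbb E[g(\ell)^2\ell'\ell'']=\mathbb E[\ell'\ell'']$.

### A.2 The Initial Network

For forms $\ell,\ell'$ at angle $\theta$, we have $\mathbb E[g(\ell)g(\ell')]=1-\theta/\pi$. The $L^2$ angle $\mathcal A(\theta)$ between $\chi(\ell)$ and $\chi(\ell')$ satisfies

$$\pi\cos\mathcal A(\theta)=\sin\theta+(\pi-\theta)\cos\theta$$

[Cho and Saul, 2009]. The map $\mathcal A$ is $1$-Lipschitz, and $\mathcal A(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. Its iterates satisfy $l\mathcal A^l(\theta)\to3\pi$ for $\theta>0$; see also Buchanan et al. [2021].

Lemma A.2 and (7) give the empirical version

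$$\angle(\chi(\ell),\chi(\ell'))=\mathcal A(\theta)(1+\tilde O(\varepsilon)).\tag{8}$$

Indeed, for unit forms the squared distance has error $\tilde O(\varepsilon\theta^2)$. The two squared norms are $1+\tilde O(\varepsilon)$ and differ by $\tilde O(\varepsilon\theta)$.

Let $\theta_l^{ss'}=\angle(z_l^s,z_l^{s'})$. Let $C_l$ be the Gram matrix of the $b_l^s$, with $C_{d+1}=\mathbf 1\mathbf 1^\top$.

**Lemma A.3.** *Suppose Assumption 1 holds and $d\le w^{1/2-\kappa}$.*

*(i) $\|z_l^s\|=1+o(1)$ and $\theta_l^{ss'}=\mathcal A^l(\theta_0^{ss'})+\tilde O(\varepsilon)$.*

*(ii) $\|h_l^s-\bar h_l^s\|=\tilde O(\varepsilon)$, where the $\bar h_l^s$ are linear forms in $\zeta$ with covariance $C_{l+1}$. In particular, $\|h_l^s\|_\infty=\tilde O(1)$.*

*(iii) $C_l(s,s')=(1-\theta_{l-1}^{ss'}/\pi)C_{l+1}(s,s')+\tilde O(\varepsilon)$. Uniformly in $l\le d$, we have $C_l=C(l/d)+o(1)$ and $\|C_l^{-1}\|=O(d/(d+1-l))$.*

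*(iv) $K/d\to K^*$, and $(\hat y_0(x_s))_s$ converges in law to $N\mathbf 1$, with $N$ standard normal.*

*Proof.* (i) The initial forward queries precede all backward ones, so $q_l^s=\Xi z_{l-1}^s$. Norms change by a factor $1+\tilde O(\varepsilon)$ per layer. For the angles, iterate (8), using the Lipschitz property and $\sum_{l\le d}\mathcal A^l(\theta)=O(\log d)$.

(ii) Take $\bar h_l^s=Zb_{l+1}^s$ and $\bar h_d^s=h_d$. By Lemma A.1, it suffices to bound $\langle\xi_j,b^s_{l+1}\rangle$ for the initial forward queries. This equals

$$\langle h_d,\ g_d^sW_d\cdots W_{l+2}\,g_{l+1}^s\xi_j\rangle .$$

Each matrix is independent of the vector it acts on and of the preceding activation. By the second symmetry and Bernstein's inequality, each factor $g^sW$ multiplies the squared norm by $1+\tilde O(\varepsilon)$. The resulting vector has bounded norm and is independent of $h_d$. Hence the inner product is $\tilde O(\varepsilon)$. Downward induction with Lemma A.2 now gives (ii), the recursion in (iii), and $\|b_l^s\|=1+o(1)$.

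(iii) Put $c_l=(l/(d+1))^3$. For $l\ge\sqrt d$, iteration gives diagonal entries $1$ and off-diagonal entries $c_l^{1+o(1)}$, each with error $\tilde O(\varepsilon(d+1-l))$. Thus

$$C_l=(1-c_l)I+c_l\mathbf 1\mathbf 1^\top+o(1-c_l).$$

For smaller $l$, we get $C_l=I+o(1)$.

(iv) The first claim follows from (5) and $\int_0^1\tau^3d\tau=1/4$. Given the hidden weights, the outputs are centred Gaussians with covariances $\langle z_d^s,z_d^{s'}\rangle\to1$. ∎

### A.3 A Later Forward Pass

Compare a later pass with the initial pass on the same input, marked by a superscript $0$. Write

$$u_l=z_l-z_l^0,\qquad q_l-q_l^0=p_l+\rho_l,\qquad p_l=\Xi u_{l-1}.$$

In layer $1$, let $p_1$ be the dither. Accordingly, $\|u_0\|$ means $\sigma$ for a dithered pass and $0$ otherwise. By Lemma A.1 and (6), $\rho_l$ lies in the span $V_l$ of the earlier backward directions. For $l=1$, this means the span of the earlier vectors $b_1$.

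The vector $\bar q_l=q_l^0+p_l$ is a linear form in $\xi$. Put $\bar g_l=g(\bar q_l)$. Then

$$u_l=I_l+D_l\rho_l,\qquad I_l=\chi(\bar q_l)-\chi(q_l^0),\qquad D_l=\int_0^1g(\bar q_l+\lambda\rho_l)\,d\lambda .$$

Lemma A.2, (7) and Jensen's inequality give

$$\|I_l\|^2\le(1+\tilde O(\varepsilon))\|u_{l-1}\|^2,\qquad|\zeta^*I_l|=\tilde O(\varepsilon\|u_{l-1}\|).\tag{9}$$

We omit the layer index when it is clear.

## B Proofs of Theorem 3.1 and Proposition 5.1

In both cases of Theorem 3.1, set $\sigma=w^{-\kappa}/d$ and $\mu=w^{-\kappa/2}/d$. Since $d^3/w\le w^{-3\kappa}$, we have $\varepsilon\le\mu$ and $\varepsilon\sqrt d\le w^{-\kappa/2}\sigma$.

We use induction on $t$. Assume that all earlier errors have norm at most $|e_0|+1=\tilde O(1)$, and that all earlier gradient passes have $\|z_l\|,\|b_l\|\le2$. By (6), the total change $E_l$ of layer $l$ has operator norm $\tilde O(\varepsilon/d)$. The change of $h_d$ satisfies the same bound. The logarithmic factors below depend only on this hypothesis, so they do not grow with $t$.

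**Step 1: A dissipation inequality.** Let $F$ have density $\tilde O(\mu)$, and let $D\in[0,\sqrt2]^w$ agree with $g^0$ outside $F$. Then every $v$ satisfies

$$|\zeta^*(Dv)|^2+|\xi^*(Dv)|^2+\tfrac12\|v\mathbb 1_F\|^2\le(1+1/d)\|v\|^2.\tag{10}$$

Indeed, the vectors $g^0\xi_j,g^0\zeta_k$ have Gram matrix $I+\tilde O(\varepsilon)$, and all Gaussian entries are $\tilde O(1)$. So the square root of the sum of the first two terms is at most

$$(1+\tilde O(\varepsilon))\|v\mathbb 1_{F^c}\|+\tilde O(\sqrt\mu)\|v\mathbb 1_F\|.$$

By Cauchy–Schwarz, its square is at most $(1+\tilde O(\mu))(\|v\|^2-\frac12\|v\mathbb 1_F\|^2)$. This proves (10).

We combine (10) with an elementary fact. Suppose nonnegative sequences of length at most $d$ satisfy $X_1\le s_0$, $X_{l+1}\le Y_l+s_l$ and $Y_l^2+\lambda_l^2\le(1+1/d)X_l^2$. Then

$$\max_lX_l^2+\sum_l\lambda_l^2=O\Big(\big(\textstyle\sum_ls_l\big)^2\Big).\tag{11}$$

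The bound on $X_l$ follows by iteration. For the sum, use $Y_l^2\ge X_{l+1}^2-2X_{l+1}s_l$ and telescope.

**Step 2: The forward pass.** Proceed upward through the layers under the provisional bounds $\|u_{l-1}\|\le w^{\kappa/4}\sigma$ and $\|\rho_l\|\le w^{\kappa/4}\varepsilon$. Define

$$F_l=\{i:|q_l^0(i)|\le\mu\ \text{ or }\ |\rho_l(i)|>\mu/2\}.$$

Lemma A.2 and Markov's inequality show that $F_l$ has density $\tilde O(\mu)$. Since $\|p_l\|_\infty<\mu/2$, we have $g=\bar g=D=g^0$ outside $F_l$.

Put $\lambda_l^2=|\xi^*(D\rho)|^2+\frac12\|\rho\mathbb 1_F\|^2$. Lemma A.1 and (9) give

$$\|\rho_{l+1}\|\le|\zeta^*(D_l\rho_l)|+\tilde O(\varepsilon/d).$$

Also $\|\rho_1\|=\tilde O(\varepsilon/d)$. By (10) and (11),

$$\|\rho_l\|=\tilde O(\varepsilon),\qquad\sum_l\lambda_l^2=\tilde O(\varepsilon^2),\qquad\sum_l\lambda_l=\tilde O(\varepsilon\sqrt d).\tag{12}$$

Outside $F$ we have $ID=\sqrt2\,pD$. Hence $|\langle I,D\rho\rangle|=\tilde O(\|u_{l-1}\|\lambda_l)$, and

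$$\|u_l\|^2\le(1+\tilde O(\varepsilon))\|u_{l-1}\|^2+\tilde O(\|u_{l-1}\|\lambda_l+\varepsilon^2).$$

Summing gives $\|u_l\|=\tilde O(\|u_0\|+\varepsilon\sqrt d)=\tilde O(\sigma)$. Both provisional bounds are improved, so these estimates hold in every layer. By (2), $\mathcal O_t\ge1-\tilde O(d\mu)$.

**Step 3: The output.** For an undithered pass, telescoping $\langle h_l^0,u_l\rangle$ gives

$$\varepsilon(\hat y_t-\hat y_0)=\langle h_d-h_d^0,z_d\rangle+\sum_l\langle b_l^0,E_lz_{l-1}\rangle+\sum_l\big\langle h_l^0,(I_l-g_l^0p_l)+(D_l-g_l^0)\rho_l\big\rangle.$$

Replacing $z$ by $z^0$ in the first two terms costs $\tilde O(\varepsilon\sigma)$, and turns them into $\varepsilon\psi_{x,\Theta_0}^\top(\Theta_t-\Theta_0)$.

By Lemma A.3(ii) and oddness in $\zeta$, we have $\langle h^0,I-g^0p\rangle=\tilde O(\varepsilon\sigma)$. The remaining term is supported on $F_l$, so it is $\tilde O(\sqrt\mu\lambda_l)$. By (12),

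$$\hat y_t(x)=\hat y_0(x)+\psi_{x,\Theta_0}^\top(\Theta_t-\Theta_0)+\tilde O(w^{-\kappa/4}).\tag{13}$$

**Step 4: The backward pass.** For a gradient pass, let $\nu_l$ be the density of $\{g_l\ne\bar g_l\}$. Put

$$M=d\varepsilon+\sum_l\nu_l,\qquad\beta_l=\|b_l-b_l^0\|.$$

Write $h_l-h_l^0=\tilde p_l+\tilde\rho_l$, where $\tilde p_l=Z(b_{l+1}-b_{l+1}^0)$. At the top, set $\tilde p_d=0$ and $\beta_{d+1}=0$. Proceed downward under the provisional bound $\beta_{l+1}\le1$. We have

$$b_l-b_l^0=(g-g^0)h^0+g\tilde p+g\tilde\rho.$$

Apply $\xi^*$ to the first two terms. Replacing $g$ by $\bar g$ and $h^0$ by $\bar h^0$ costs $\tilde O(\nu_l+\varepsilon)$, and leaves an expression odd in $\zeta$. Lemma A.1 therefore gives

$$\|\tilde\rho_{l-1}\|\le|\xi^*(g_l\tilde\rho_l)|+\tilde O(\varepsilon+\nu_l).$$

Use (10) and (11) with $D=g$ and $\tilde\lambda_l^2=|\zeta^*(g\tilde\rho)|^2+\frac12\|\tilde\rho\mathbb 1_F\|^2$. They give $\|\tilde\rho_l\|=\tilde O(M)$ and $\sum\tilde\lambda_l^2=\tilde O(M^2)$.

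Outside $F$, the difference $b-b^0$ is $g^0(\tilde p+\tilde\rho)$. On $F$, its entries are $\tilde O(1+|\tilde\rho(i)|)$. Expanding as in Step 2,

$$\beta_l^2\le(1+\tilde O(\varepsilon))\beta_{l+1}^2+\tilde O(\beta_{l+1}\tilde\lambda_l+M^2+\mu).$$

Consequently,

$$\max_l\beta_l^2=\tilde O(dM^2+d\mu).\tag{14}$$

It remains to show that $dM^2$ is polynomially small, which also justifies the provisional bound.

**Step 5: Bounding $M$ without dither.** If $g(i)\ne\bar g(i)$, then $i\in F$ and $|\bar q(i)|\le|\rho(i)|$. For every $r>0$, Lemma A.2 and Markov's inequality give

$$\nu_l=\tilde O(r+\varepsilon^2+\lambda_l^2/r^2).$$

Optimising $r$ gives $\nu_l=\tilde O(\lambda_l^{2/3}+\varepsilon^2)$. Hölder's inequality and (12) then give $\sum\nu_l=\tilde O((d\varepsilon)^{2/3})$. Hence

$$dM^2=\tilde O\big(d^3/w+(d^{7/2}/w)^{2/3}\big),$$

which is polynomially small in case (i).

**Step 6: Bounding $M$ with dither.** Let $\xi$ be the Gaussian vector newly revealed by this pass in layer $l$, and let $\iota_l\ge0$ be its coefficient in $p_l$. Thus $\iota_1=\sigma$. The next coefficient $\iota_{l+1}$ is the distance from $u_l$ to the span $U$ of the earlier forward directions of $W_{l+1}$.

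Both $U$ and $g^0$ are determined before $\xi$. So the projection of $g^0\xi$ onto $U$ has norm $\tilde O(\varepsilon)$. Splitting at $F$ gives

$$\langle u_l,g^0\xi\rangle=\iota_l+\tilde O(\mu\sigma+\lambda_l).$$

Testing $u_l$ against the part of $g^0\xi$ orthogonal to $U$ yields $\iota_{l+1}\ge\iota_l-\tilde O(\mu\sigma+\lambda_l)$. By (12), the total loss is $o(\sigma)$. Thus $\sigma/2\le\iota_l=\tilde O(\sigma)$ in every layer.

Now condition on everything before $\xi$. This fixes $V_l$, $\iota_l$ and the set

$$J=\{i:|\bar q(i)-\iota_l\xi(i)|\le\iota_l\log w\}.$$

For a fixed $v\in V_l$, the events $|\bar q(i)|\le|v(i)|$ are independent, with probabilities at most $|v(i)|/\iota_l$. Take a $w^{-10}$-net of the unit ball of $V_l$, which has $\exp(\tilde O(1))$ points. Enlarge each threshold by $w^{-9}$ and apply Bernstein's inequality. Uniformly over that ball, the indices in $J$ at which the event occurs have density

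$$\tilde O\Big(\varepsilon^2+\frac1{w\sigma}\sum_{i\in J}|v(i)|\Big).$$

We may therefore take $v=\rho_l$. The set $J$ has density $\tilde O(\sigma)$ and lies in $F_l$. Outside $J$, a disagreement of gates requires $|\rho(i)|\ge\iota_l$. By Cauchy–Schwarz and Markov's inequality,

$$\nu_l=\tilde O(\varepsilon^2+\lambda_l/\sqrt\sigma+\lambda_l^2/\sigma^2).$$

By (12), $M=\tilde O(d\varepsilon+\varepsilon\sqrt{d/\sigma}+\varepsilon^2/\sigma^2)$. Hence $dM^2=\tilde O(w^{-2\kappa})$ in case (ii).

**Step 7: Closing the induction.** By Step 2 and (14), every gradient used differs from its initial value by at most $w^{-c}\sqrt d$, for some $c>0$. Substituting (1) in (13) gives

$$\hat y_t(x_o)=\hat y_0(x_o)-\frac\eta d\sum_{t'<t}\sum_{s\le n}K(o,s)e_{t'}(s)+\tilde O(w^{-c}).$$

On the training inputs, $\|I-\eta K/d\|$ is at most a constant below $1$, by Lemma A.3(iv). Subtracting consecutive equations and iterating gives $\hat y_t-\hat y_t^{\rm lin}=\tilde O(w^{-c})$ there. The displayed equation extends this to the test inputs. This restores the induction hypothesis, and decreasing $c$ proves Theorem 3.1. ∎

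*Proof of Proposition 5.1.* We use Lemma 7.3(a) of Allen-Zhu et al. [2019]. For finitely many inputs and $w\gg d\log d$, it gives, with probability $1-e^{-\Omega(w/d)}$,

$$\|g_l^0W_l\cdots W_{k+1}g_k^0\|_{\rm op}=O(\sqrt d)\qquad\text{for all }k\le l,$$

where the gates act as diagonal matrices. Adopt the same induction hypothesis as above. With frozen gates,

$$u_l=\sum_{k\le l}g_l^0W_l\cdots W_{k+1}g_k^0E_kz_{k-1}.$$

Induction on $l$ gives $\|u_l\|=\tilde O(\varepsilon\sqrt d)$. The transposed identity gives the same bound for $\beta_l$. The identity in Step 3 holds without its last sum, and Step 7 applies unchanged. ∎

## C Proofs of Theorem 4.1 and Corollary 4.2

Here $\varepsilon=O(d^{-3/2})$ and $\log w=O(\log d)$. We analyse the step $d^{-1}\sum_sa_s\psi_{x_s,\Theta_0}$ for bounded $a$, which may depend on the initial passes. This suffices, because $e_0$ is tight. Constants may depend on the bound for $a$.

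Apply Section A.3 to $x_o$ after this step, and put $\theta_l^s=\angle(z_l,z_l^s)$. By Lemma A.3(iii), the $b_l^s$ form a basis of $V_l$. Define $R_l,P_l,Q_l,\hat R_l\in\mathbb R^m$ by

$$\rho_l=\varepsilon\sum_sR_l(s)b_l^s,\qquad\varepsilon P_l(s)=\langle b_l^s,p_l+\rho_l\rangle,\qquad\varepsilon Q_l(s)=\langle h_l^s,u_l\rangle,\qquad\hat R_l=C_l^{-1}P_l.$$

Put $\alpha_l(s)=a_s\langle z_l^s,z_l\rangle$. Equation (6) gives the exact identities

$$\hat R_1=\alpha_0/d,\qquad P_{l+1}=Q_l+C_{l+1}\alpha_l/d,\qquad\hat y_1(x_o)-\hat y_0(x_o)=Q_d(o)+\mathbf 1^\top\alpha_d/d.\tag{15}$$

We proceed upward under the provisional bounds $\|u_{l-1}\|\le(\log w)/d$ and $|\hat R_l|\le d^{1/10}$. All angles $\theta_{l-1}^s$ and $\theta_{l-1}^{ss'}$ are then $\tilde O(1/l)$.

**Step 1: The recursion for $R$.** Oddness in $\zeta$ and Lemma A.3(ii) give $\langle b_l^s,p_l\rangle=\tilde O(\varepsilon/d)$. By the bound on $C_l^{-1}$,

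$$|R_l-\hat R_l|=\tilde O\big(1/(d+1-l)\big).\tag{16}$$

Thus $\|\rho_l\|_\infty=\tilde O(\varepsilon d^{1/10})$, and $D=\bar g$ outside a set of density $\tilde O(\varepsilon d^{1/10})$. By definition,

$$Q_l(s)-P_l(s)=\varepsilon^{-1}\langle h^s,I-g^sp\rangle+\sum_{s'}R_l(s')\langle h^s,(D-g^s)g^{s'}h^{s'}\rangle .$$

By (7), $I-g^sp$ is an average of the vectors $(g(q^0+\lambda p)-g^s)p$. Each is supported on a wedge of Gaussian measure $\tilde O(1/l)$. Lemmas A.2 and A.3(ii) therefore bound the first term by $\tilde O(d^{-1}l^{-1/2})$.

In the second term, replace $D$ by $\bar g$ and $h$ by $\bar h$, and apply Lemma A.2. We obtain

$$Q_l(s)-P_l(s)=\sum_{s'}C_{l+1}(s,s')\frac{\theta_{l-1}^{ss'}-\theta_{l-1}^{s'}}\pi R_l(s')+\tilde O\big(d^{-1}l^{-1/2}+d^{-13/10}\big).\tag{17}$$

Substitute $P_l=C_l\hat R_l$, the recursion for $C_l$, and (16). The terms containing $\theta^{ss'}$ cancel. Together with (15), this gives, for $l<d$,

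$$\hat R_{l+1}(s)=(1-\theta_{l-1}^s/\pi)\hat R_l(s)+\alpha_l(s)/d+\mathrm{err}_l(s),\tag{18}$$

where

$$|\mathrm{err}_l|=\frac d{d-l}\,\tilde O\Big(\frac1{d\sqrt l}+d^{-13/10}+\frac1{l(d+1-l)}\Big).$$

The sum of these errors through layer $l$ is $\tilde O(d^{-3/10}+1/(d-l))$. The multipliers in (18) lie in $[0,1]$. Therefore $R_l,\hat R_l=\tilde O(1)$ throughout, and

$$|\hat R_l|=O(l/d)+o(1),\qquad R_l=\hat R_l+o(1)\qquad\text{for }l\le d-\sqrt d.\tag{19}$$

This improves the provisional bound on $\hat R$.

**Step 2: The size of the displacement.** We now have $\|\rho\|_\infty=\tilde O(\varepsilon)$, and $D=g=\bar g$ outside a set of density $\tilde O(\varepsilon)$.

Let $f$ be an activation of a linear form in $\xi$, or a difference of two such activations. Suppose the form, respectively the difference of the forms, has coefficient norm at most $r$. Replace $D,h$ by $\bar g,\bar h$ and use oddness in $\zeta$. This gives

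$$\langle f,D\rho\rangle=\tilde O(\varepsilon^2r).\tag{20}$$

The vectors $D,g^1,\dots,g^m$ agree outside a set of density $\tilde O(1/l)$. Where they agree, $D\rho=\sqrt2\rho$. Hence

$$\|D\rho\|^2=2\varepsilon^2R_l^\top C_lR_l+\tilde O(\varepsilon^2/l).\tag{21}$$

By (9) and (20),

$$\|u_l\|^2\le(1+\tilde O(\varepsilon))\|u_{l-1}\|^2+2\|\rho_l\|^2+\tilde O(\varepsilon^2/d).$$

Sum this using (19), and using $R_l=\tilde O(1)$ in the last $\sqrt d$ layers. We obtain

$$\|u_l\|=O(\varepsilon\sqrt l)=O\big(d^{-1}\sqrt{l/d}\big).\tag{22}$$

This improves the other provisional bound. All the estimates therefore hold up to layer $d$.

**Step 3: The recursion for the angles.** Fix $\delta>0$ and take $l\ge\delta d$. Let $\bar z$ and $\hat z^s$ be the unit vectors along $\chi(\bar q_l)$ and $z_l^s$, and let $\bar\theta$ be their angle. Since $\bar q_l=\Xi z_{l-1}$, equation (8) gives

$$\bar\theta=\mathcal A(\theta_{l-1}^s)(1+\tilde O(\varepsilon)).$$

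Put $v=D\rho/\|\chi(\bar q_l)\|$, where the denominator is $1+o(1)$. By (20),

$$\langle v,\bar z\rangle=\tilde O(\varepsilon^2),\qquad\langle v,\hat z^s-\bar z\cos\bar\theta\rangle=\tilde O(\varepsilon^2/d).$$

Expanding $\cos\theta_l^s=\langle\bar z+v,\hat z^s\rangle/\|\bar z+v\|$ gives

$$\cos\theta_l^s=\cos\bar\theta-\tfrac12\|v\|^2+\tilde O(\varepsilon^2/d).$$

Now use (21) and the expansion of $\mathcal A$. Uniformly for $\delta d\le l\le d-\sqrt d$,

$$(\theta_l^s)^2=(\theta_{l-1}^s)^2-\frac2{3\pi}(\theta_{l-1}^s)^3+\frac2wR_l^\top C_lR_l+o(d^{-3}).\tag{23}$$

**Step 4: Passing to the limit.** Take any sequence of realisations satisfying our estimates, along which $a$ converges. Regard $\hat R_l$ and $(d\theta_l^s)^2$ as functions of $\tau=l/d$. By (18) and (23), they are bounded and uniformly Lipschitz, up to $o(1)$, on $[\delta,1-d^{-1/2}]$.

A subsequence therefore converges for every $\delta>0$, and its limit solves the equations in (3). The initial conditions follow from (19), (22), Lemma A.3(i), and $|\theta_l^s-\theta_l^{os}|=O(\|u_l\|)$. Since any $a$ is allowed, this also proves existence.

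For uniqueness, note that every solution satisfies

$$R_s(\tau)=a_s\int_0^\tau\exp\Big(-\frac1\pi\int_r^\tau\vartheta_s\Big)dr.\tag{24}$$

If $\gamma=0$ or $a=0$, then $\vartheta=\vartheta^0$. Otherwise $B=(R^\top CR)^{1/2}$ and all $\vartheta_s$ are positive on $(0,1)$, and

$$\vartheta_s'=-\vartheta_s^2/(3\pi)+\gamma B^2/\vartheta_s .$$

For two solutions, the inequality $(\vartheta-\tilde\vartheta)(B^2/\vartheta-\tilde B^2/\tilde\vartheta)\le(B-\tilde B)^2$ gives

$$\big((\vartheta_s-\tilde\vartheta_s)^2\big)'\le2\gamma m|R-\tilde R|^2.$$

This bound also holds when one solution has $a=0$. By (24),

$$|R-\tilde R|(\tau)\le|a-\tilde a|+|a|\max_s\sup_{r\le\tau}|\vartheta_s-\tilde\vartheta_s|(r).$$

Gronwall's inequality gives uniqueness and continuity in $a$.

**Step 5: Output and overlap.** In the last $\sqrt d$ layers, (15) and (17) show that $P_l$ changes by $\tilde O(1/d)$ per layer. They also give $Q_d-P_d=\tilde O(1/d)$. Hence $Q_d\to C(1)R(1)$, whose entries all equal $\sum_sR_s(1)$. By (15), this is the limit of the output change.

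By Step 2 and Lemma A.2, the $l$th factor in (2) is $1-\theta_{l-1}^o/\pi+\tilde O(\varepsilon)$. The errors sum to $\tilde O(d\varepsilon)=o(1)$, and $\theta_l^o=O(1/d)$ by (22). So the product tends to $\exp(-\frac1\pi\int_0^1\vartheta_o)$. The subsequence argument, continuity in $a$ and tightness of $a$ give the stated convergence in probability. ∎

*Proof of Corollary 4.2.* (i) The difference $\Delta=\vartheta_s-\vartheta_s^0$ starts at zero and satisfies

$$\Delta'=-\frac{\vartheta_s+\vartheta_s^0}{3\pi}\Delta+\frac{\gamma B^2}{\vartheta_s}.$$

The last term is positive, so $\Delta>0$ on $(0,1)$. Apply (4).

(ii) By Lemma A.3(iv), $(a_s)_{s\le n}$ converges in law to $\eta(y-N\mathbf 1)$, which is almost surely nonzero. Positivity of $\vartheta_o$ and continuity in $a$ give the claim about the overlap. With positive probability, all coordinates of this limit are positive. On that event, the limiting discrepancy $\sum_sa_s(k_s-K^*(o,s))$ is strictly negative by (i).

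(iii) Put $\Lambda=(\gamma a^2)^{1/5}$, $R(\tau)=a\Lambda^{-1}r(\Lambda\tau)$ and $\vartheta(\tau)=\Lambda v(\Lambda\tau)$. Then

$$r'=1-vr/\pi,\qquad(v^2)'=-\frac2{3\pi}v^3+2r^2,\qquad r(0)=v(0)=0.$$

The equilibrium is $r_*=(\pi^2/3)^{1/5}$, $v_*=\pi/r_*$. The function

$$\mathcal L=2\int_{r_*}^r(\lambda^2-r_*^2)\,d\lambda+\frac{r_*}\pi\int_{v_*^2}^{v^2}(\sqrt\lambda-v_*)\,d\lambda$$

has compact sublevel sets in the closed positive quadrant. Along the solution,

$$\mathcal L'=-\frac{2v}\pi(r-r_*)(r^2-r_*^2)-\frac{2r_*}{3\pi^2}(v-v_*)(v^3-v_*^3).$$

This is negative away from the equilibrium, so $(r,v)\to(r_*,v_*)$. Finally, $k_1=r(\Lambda)/\Lambda\sim r_*/\Lambda$, and $\frac1\pi\int_0^1\vartheta=\frac1\pi\int_0^\Lambda v\sim\Lambda/r_*$. ∎
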